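\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\begin{center}
{\large\bf The H\"older threshold for chaos in the Hermitian one-matrix model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the H\"older exponents $r\ne1$ for which the Hermitian one-matrix model with a confining potential of class $C^r$ can depend chaotically on the size $N$ of the matrix. Chaos here means positive topological entropy. For $r>1$ the recurrence coefficients and the smoothed two-point correlators always have zero entropy. Nothing is assumed about the equilibrium measure, which may have infinitely many cuts. The reason is that, at large $N$, the step $N\to N+k$ acts only through the fractional parts of the numbers of eigenvalues added to the cuts. For $r<1$, a generic perturbation of a smooth potential in the little H\"older space gives recurrence coefficients of infinite entropy. We also construct a $C^\infty$ potential for which quasi-periodicity, and even almost periodicity, breaks down. The exponent $r=1$ remains open.
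\end{abstract}

\section{Introduction}

Consider a Hermitian matrix $M$ of size $N\times N$, with law proportional to $e^{-N\Tr V(M)}\,dM$. We call the potential $V:\R\to\R$ \emph{confining} if it is continuous and $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. The orthonormal polynomials of the weight $e^{-NV}$ obey
\[
xp_m=a_{m+1,N}\,p_{m+1}+b_{m,N}\,p_m+a_{m,N}\,p_{m-1}.
\]
The long range correlations of the eigenvalues are governed by the coefficients with $m$ close to $N$. We write
\[
\alpha_N=a_{N,N}^2,\qquad \beta_N=b_{N,N}.
\]
For instance, $\alpha_N$ is the variance of $\Tr M$.

When $V$ has several wells, these sequences need not converge. Numerical studies of the early nineties described them as chaotic \cite{Jur,Sen}. For real analytic potentials this turned out to be wrong. Deift, Kriecherbauer, McLaughlin, Venakides and Zhou proved that the sequences are asymptotically quasi-periodic \cite{DKMVZ}. Bonnet, David and Eynard traced the oscillations to the fact that each cut holds an integer number of eigenvalues, and concluded that polynomial models are never chaotic \cite{BDE}.

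The theory has since been extended to non-analytic potentials with a regular equilibrium measure \cite{MM}, to other values of the Dyson index \cite{Shc,BG}, and in part to critical potentials \cite{BLS}. Its link with quasi-periodic Jacobi matrices is developed in \cite{Pas}. All these works deal with finitely many cuts. But a $C^\infty$ potential can have infinitely many, and then no theta function of finite genus is available. Is the absence of chaos due to analyticity, or is it a general property of the model?

\bigskip

To make the question precise, let $u=(u_N)$ be a bounded real sequence. A \emph{pattern of length $n$} is a limit point of $(u_N,\dots,u_{N+n-1})$ as $N\to\infty$. Let $\cN_u(n,\epsilon)$ be the least number of balls of radius $\epsilon$, for the supremum norm, that cover all these patterns. The \emph{entropy} of $u$ is
\[
\sup_{\epsilon>0}\ \limsup_{n\to\infty}\ \frac1n\log\cN_u(n,\epsilon).
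\]
This is the topological entropy of the shift on the limit sequences of $u$. We call $u$ \emph{chaotic} if it is positive. If $u$ differs by $o(1)$ from an almost periodic sequence, then $\cN_u(n,\epsilon)$ is bounded in $n$.

Let $\mu$ be the equilibrium measure. Consider the open set of points near which $\mu$ dominates a positive multiple of Lebesgue measure. Its components $B_j$ will be called the \emph{cuts}. Their filling fractions are $x_j=\mu(B_j)$, and we set
\begin{equation}\label{eq:g}
g(n)=\sum_j\min(1,nx_j).
\end{equation}
This is the number of cuts that are effectively occupied by $n$ eigenvalues. The classes $C^r$ below are the usual local H\"older classes.

\begin{theorem}\label{th:1}
Let $V$ be confining and of class $C^r$, with $r>1$. Let $u_N$ be $\alpha_N$, or $\beta_N$, or the covariance of $\Tr h_1(M)$ and $\Tr h_2(M)$, where $h_1,h_2$ are bounded real $C^1$ functions. For every $\epsilon>0$ there is a constant $C$ such that, for all $n\ge2$,
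\[
\log\cN_u(n,\epsilon)\le C\,g(n)\log^5 n,\qquad g(n)\le C\,n^{1/r}.
\]
In particular $u$ has zero entropy. If there are finitely many cuts, $\cN_u(n,\epsilon)$ is bounded in $n$.
\end{theorem}

The exponent $1$ cannot be lowered.

\begin{theorem}\label{th:2}
Let $0<r<1$, and let $V_0$ be smooth and confining. Let $X_r$ be the closure of $C_c^\infty(\R)$ in the H\"older norm of exponent $r$. For $v$ in a dense $G_\delta$ subset of $X_r$, the potential $V=V_0+v$ has the following properties. Every finite sequence of points of $\supp\mu$ is a pattern of $(\beta_N)$, and both $(\alpha_N)$ and $(\beta_N)$ have infinite entropy.
\end{theorem}

Nor can zero entropy be improved to almost periodicity.

\begin{theorem}\label{th:3}
There are a confining potential $V\in C^\infty(\R)$ and an $\epsilon>0$ such that $\cN_\alpha(n,\epsilon)\to\infty$. In particular $(\alpha_N)$ is not asymptotic to any almost periodic sequence.
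\end{theorem}

The mechanism behind Theorem~\ref{th:1} extends the one found in \cite{BDE}. Passing from $N$ to $N+k$ adds the charge $kx_j$ to the cut $B_j$. We show that an integer charge added to a cut has no effect at large $N$. What remains is a charge of at most $g(k)$, much less than $k$. Its effect can be imitated by a rational factor in the weight, so it depends algebraically on few parameters. Such a family cannot produce exponentially many patterns.

Several ingredients come from elsewhere. Limits of Jacobi matrices were used for fluctuation problems in \cite{Pas,BD}. Lemma~\ref{lem:loop} is an analogue, for varying weights, of Remling's theorem that right limits are reflectionless \cite{Rem}; we derive it from the loop equation used in \cite{Joh}. The flows of section~\ref{sec:map} are the Toda flows \cite{DLT}. The counting relies on Uvarov's formula \cite{Uva} and Warren's theorem \cite{War,PR}. Theorem~\ref{th:3} is in the spirit of the counterexamples to the Kotani--Last conjecture \cite{VY,Avi}, which concern a fixed operator and which we do not use.

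\bigskip

Section 2 describes the dependence on $N$ as a dynamical system. Section 3 removes the integer charges, and section 4 completes the proof of Theorem~\ref{th:1}. Theorems~\ref{th:2} and~\ref{th:3} are proved in sections 5 and 6. The appendix contains the estimate on the filling fractions.

\section{The recurrence coefficients}

\subsection{Basics}

We write
\[
L_\nu(x)=\int\log|x-y|\,d\nu(y),\qquad H\theta(x)=\mathrm{p.v.}\!\int\frac{\theta(y)\,dy}{x-y}.
\]
After adding a constant to $V$, the equilibrium measure is characterized by
\[
\zeta:=V/2-L_\mu\ge0,\qquad \zeta=0\ \text{ on }\supp\mu .
\]
The set $E=\{\zeta=0\}$ is compact. We rescale so that it lies in the interior of $I=[-1,1]$.

For a weight $w$, let $\varphi_m=p_m\sqrt w$ and $K_d(x,y)=\sum_{m<d}\varphi_m(x)\varphi_m(y)$. Then $\kappa_d(x)=K_d(x,x)$ is the mean density in the model with $d$ eigenvalues. We use three classical facts about confining potentials \cite{ST,Joh}.
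\begin{itemize}
\item[(a)] $L_\mu$ is continuous, and $\mu$ depends weakly continuously on $V$ for the supremum norm.
\item[(b)] If $F$ is closed and disjoint from $E$, there is $c>0$ such that $\int_F|p|^2e^{-NV}\le e^{-cN}\int|p|^2e^{-NV}$ for all polynomials of degree at most $N+O(1)$, when $N$ is large.
\item[(c)] $\kappa_d/N\to\mu$ weakly when $w=e^{-NV}$ and $d=N+O(1)$.
\end{itemize}
The last two remain true if the weight is multiplied by a factor that is uniformly $e^{o(N)}$. By (b), restricting the weight to $I$ changes our sequences by $o(1)$. We make this restriction from now on.

The Christoffel--Darboux formula gives, for any weight on $I$,
\begin{equation}\label{eq:var}
\operatorname{Var}\Tr h=\tfrac12\iint (h(x)-h(y))^2K_d(x,y)^2\,dx\,dy\le\|h'\|_\infty^2 .
\end{equation}

\subsection{The map $N\to N+1$}\label{sec:map}

Let $\cJ$ be the set of real symmetric tridiagonal matrices $J$ on $\ell^2(\Z)$ with $\|J\|\le1$ and $a_m:=J_{m-1,m}\ge0$. Put $b_m=J_{mm}$. The set $\cJ$ is compact and metrizable for entrywise convergence, which coincides with strong convergence. Let $S$ be the shift, $(SJ)_{mm'}=J_{m+1,m'+1}$.

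Let $f$ be a bounded real function on $I$, and put $A=e^{f(J)}$. If $\Pi_m$ is the projection on $\ell^2_{<m}$, the orthogonal projection on $A\ell^2_{<m}$ is
\begin{equation}\label{eq:proj}
\Pi_m^f=A\Pi_m\,(\Pi_mA^2\Pi_m+1-\Pi_m)^{-1}\,\Pi_mA .
\end{equation}
The differences $Q_m=\Pi^f_{m+1}-\Pi^f_m$ have rank one. They define an orthonormal basis $(e_m)$ in which $J$ is again tridiagonal. We call the new matrix $T_fJ\in\cJ$. Its entries are given by
\begin{equation}\label{eq:entries}
b_m=\Tr Q_mJ,\qquad a_m^2=\Tr Q_mJQ_{m-1}J .
\end{equation}
We have $T_fT_{\tilde f}=T_{f+\tilde f}$ and $ST_f=T_fS$. The matrix $T_fJ$ depends only on the restriction of $f$ to the spectrum, modulo constants.

Rank one projections that converge strongly to a rank one projection converge in norm. So by \eqref{eq:proj}, $T_fJ$ is a continuous function of the pair $(J,f(J))$ for bounded strong convergence. In particular $T_f$ is continuous on $\cJ$ when $f$ is continuous.

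Along the flow $T_{tf}J$, differentiation of \eqref{eq:proj} gives $\dot\Pi=(1-\Pi)f(J)\Pi+\Pi f(J)(1-\Pi)$. With $f_{mm'}=\langle e_m,f(J)e_{m'}\rangle$, this yields $\dot e_m=\sum_{m'}\operatorname{sign}(m'-m)f_{m'm}e_{m'}$, and
\begin{equation}\label{eq:toda}
\dot a_m=a_m(f_{mm}-f_{m-1,m-1}),\qquad
\dot b_m=2(a_{m+1}f_{m,m+1}-a_mf_{m-1,m}).
\end{equation}
Together with the group law, this shows that
\begin{equation}\label{eq:lip}
\text{the entries of $T_fJ$ and $T_{\tilde f}J$ differ by at most }4\|f-\tilde f\|_\infty .
\end{equation}
Since $\|\dot e_m\|\le\|f\|_\infty$, we also have $|\ddot a_m|\le C\|f\|_\infty^2$.

Let $J_N\in\cJ$ have the entries $a_{N+m,N}$ and $b_{N+m,N}$, completed by zeros on the left. Applying $T_f$ to $J_N$ multiplies the weight by $e^{2f}$. Therefore
\[
J_{N+1}=\Phi J_N,\qquad \Phi=S\,T_{-V/2}.
\]
Let $\cX$ be the set of limit points of $(J_N)$. It is invariant under $\Phi$. If $F$ is continuous on $\cJ$, the patterns of the sequence $F(J_N)$ are exactly the vectors
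\begin{equation}\label{eq:patterns}
\big(F(\Phi^kJ)\big)_{0\le k<n},\qquad J\in\cX .
\end{equation}
It is enough to prove Theorem~\ref{th:1} for such sequences. Indeed, for polynomial $h_1,h_2$ the covariance is $\Tr\,\Pi_0h_1(J_N)(1-\Pi_0)h_2(J_N)$, a polynomial in finitely many entries. By \eqref{eq:var}, the general covariance is a uniform limit of these.

For a signed measure $\nu$ with integer total mass and continuous potential, define the operation of \emph{adding the charge $\nu$} by
\[
\Phi_\nu=S^{\nu(\R)}\,T_{-L_\nu}.
\]
Then $\Phi_\nu\Phi_{\nu'}=\Phi_{\nu+\nu'}$. By (b), every $J\in\cX$ has its spectrum in $E$, where $V/2=L_\mu$. Hence
\begin{equation}\label{eq:Phik}
\Phi^k=\Phi_{k\mu}\quad\text{on }\cX .
\end{equation}

\subsection{The cuts}

We label the cuts so that $x_1\ge x_2\ge\cdots$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:cuts}
Let $V$ be confining and of class $C^r$, $r>1$. Then $\mu$ has a bounded density $\rho$, which is positive and locally H\"older continuous on each cut. Moreover $\sum_jx_j=1$ and $g(n)\le Cn^{1/r}$.
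\end{lemma}

\section{Integer charges}

In this section and the next, $V$ is of class $C^r$ with $r>1$. It is convenient to enlarge $\cX$ to
\[
\cY=\{S^mT_fJ:\ J\in\cX,\ m\in\Z,\ f\in C(I)\}.
\]

\subsection{The loop equation}

\begin{lemma}\label{lem:loop}
Let $B$ be a cut, $\theta\in C_c^\infty(B)$ and $J\in\cY$. Then for every $m$,
\begin{equation}\label{eq:refl}
(H\theta)(J)_{mm}=0,\qquad a_m\,(H\theta)(J)_{m-1,m}=\tfrac12\int\theta .
\end{equation}
\end{lemma}

\begin{proof}
By continuity and shifting, we may assume that $J$ is a limit point of $T_fJ_N$ with $f\in C^1$. Take $\psi\in C_c^\infty(B)$, and put $\Psi(x,y)=(\psi(x)-\psi(y))/(x-y)$. In the model with $d=N+m$ eigenvalues and weight $e^{-NV+2f}$, integration by parts gives
\[
\Big\langle\sum_{i,j}\Psi(\lambda_i,\lambda_j)\Big\rangle=\Big\langle\sum_i\big((NV'-2f')\psi\big)(\lambda_i)\Big\rangle .
\]
On $I^2$, the smooth function $\Psi$ has a double Fourier series with rapidly decreasing coefficients. Applying \eqref{eq:var} to each term, we get
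\begin{equation}\label{eq:loop}
\iint\Psi(x,y)\kappa_d(x)\kappa_d(y)-\int(NV'-2f')\psi\,\kappa_d=O(1).
\end{equation}

Let $\tilde\kappa$ be the density for other data $(\tilde d,\tilde f)$, and suppose that $\tilde\kappa-\kappa_d$ stays bounded in $L^1$. Subtract the two equations \eqref{eq:loop}, divide by $N$, and use (c). This gives
\[
\int(\tilde\kappa-\kappa_d)(x)\Big[2\int\Psi(x,y)\,d\mu(y)-V'(x)\psi(x)\Big]dx=-2\int(\tilde f-f)'\psi\,d\mu+o(1).
\]
Since $V'=2H\rho$ on $B$, the bracket equals $-2H(\psi\rho)$. So for $\theta=\psi\rho$,
\begin{equation}\label{eq:diff}
\int(\tilde\kappa-\kappa_d)\,H\theta=\int(\tilde f-f)'\,\theta+o(1).
\end{equation}

First take $\tilde d=d+1$ and $\tilde f=f$. Then $\tilde\kappa-\kappa_d=\varphi_d^2$, and we obtain the first identity in \eqref{eq:refl}. Next take $\tilde d=d$ and $\tilde f=f+sx$. Here $\partial_s\tilde\kappa=2a_d\varphi_d\varphi_{d-1}$, computed for the deformed weight, and this has $L^1$ norm at most $2$. In the limit, \eqref{eq:diff} becomes
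\[
\int_0^s2\,a_m(T_{tx}J)\,(H\theta)(T_{tx}J)_{m-1,m}\,dt=s\int\theta .
\]
The derivative at $s=0$ is the second identity.

Finally, $\rho$ is positive and locally H\"older on $B$. So every $\theta\in C^\infty_c(B)$ is a limit of functions $\psi\rho$ in some H\"older norm, and then $H(\psi\rho)\to H\theta$ uniformly.
\end{proof}

Put $G(z)=(J-z)^{-1}$ and $U_m=a_mG_{m-1,m}$. The identities \eqref{eq:refl} say that the boundary values from the upper half-plane satisfy
\begin{equation}\label{eq:refl2}
\Re G_{mm}=0,\qquad \Re U_m=\tfrac12\qquad\text{on }B,
\end{equation}
in the sense of distributions. By Schwarz reflection, $G_{mm}$ and $U_m$ continue analytically across $B$. The second identity also shows that $a_m>0$ for all $m$.

\subsection{Adding an eigenvalue to a cut}

\begin{lemma}\label{lem:int}
Let $\nu$ be a signed measure on a cut $B$, with integer mass and density in $L^{3/2}$. Then $\Phi_\nu$ is the identity on $\cY$.
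\end{lemma}

\begin{proof}
\emph{Neutral charges.} If $\nu=\theta'\,dx$ with $\theta\in C_c^\infty(B)$, then $L_\nu=H\theta$. The flow $T_{tH\theta}$ preserves $\cY$, and by Lemma~\ref{lem:loop} its velocity \eqref{eq:toda} vanishes there. So $\Phi_\nu$ is the identity. Such densities $\theta'$ are dense among the functions of $L^{3/2}(B)$ with zero integral, and convergence in $L^{3/2}$ implies uniform convergence of the potentials. By \eqref{eq:lip}, the lemma holds for all $\nu$ of mass zero.

It remains to treat one smooth probability density $\nu_0$ with compact support in $B$. Fix $J\in\cY$. Choose $y\in B$ such that $\gamma_m=\Im G_{mm}(y+i0)>0$ for all $m$; this excludes only countably many points. Let $z=y+i\eta$ and $f_z(x)=\log|x-z|$. We compute the limit of $T_{f_z}J$ as $\eta\downarrow0$ in two ways.

\emph{First computation.} On $\R$, $f_z$ is the potential of the Cauchy distribution $\omega_z$ of center $y$ and width $\eta$. Thus $f_z-L_{\nu_0}=H\theta_z$, where $\theta_z$ is the distribution function of $\omega_z-\nu_0$. Let $\chi\in C^\infty_c(B)$ equal $1$ on an open interval containing $y$ and $\supp\nu_0$. Then $T_{H(\chi\theta_z)}J=J$. The function $(1-\chi)\theta_z$ and its derivative are $O(\eta/(1+|x|))$, so $H((1-\chi)\theta_z)=O(\eta)$ on $I$. By \eqref{eq:lip},
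\[
T_{f_z}J\to T_{L_{\nu_0}}J .
\]

\emph{Second computation.} The unitary $(J-z)|J-z|^{-1}$ commutes with $J$. So in \eqref{eq:entries} we may use the subspaces $(J-z)\ell^2_{<m}$ in place of $|J-z|\ell^2_{<m}$. The compression of $J-z$ to $\ell^2_{<m}$ is invertible, hence $(J-z)\ell^2_{<m}$ has codimension one in $\ell^2_{\le m}$. Its orthogonal complement there is spanned by the vector $\xi=(\overline{G_{m'm}(z)})_{m'\le m}$.

Summation by parts in the equation $(J-z)G=1$, followed by \eqref{eq:refl2}, gives
\[
\eta\sum_{m'<m}|G_{m'm}(z)|^2=\Im\big(\overline{U_m(z)}\,G_{mm}(z)\big)\longrightarrow\gamma_m/2>0 .
\]
Thus $\|\xi\|\ge c\,\eta^{-1/2}$. On the other hand, the spectral measures of all basis vectors have bounded densities near $y$. So each fixed entry of $\xi$ is $O(\log(1/\eta))$, and $\xi/\|\xi\|\to0$ weakly. The projection on $(J-z)\ell^2_{<m}$ therefore converges strongly to $\Pi_{m+1}$, for every $m$. This means that
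\[
T_{f_z}J\to SJ .
\]
Comparing the two limits, we find $\Phi_{\nu_0}J=J$.
\end{proof}

\subsection{Reduction modulo 1}

Let $\mu_j=\mu|_{B_j}/x_j$, and write $\{\cdot\}$ for the fractional part. For a given $k\ge0$, only finitely many of the integers $\lfloor kx_j\rfloor$ are nonzero. So \eqref{eq:Phik} and Lemma~\ref{lem:int} give
\begin{equation}\label{eq:mod1}
\boxed{\ \Phi^k=\Phi_{\nu_k}\ \text{ on }\cX,\qquad \nu_k=\sum_j\{kx_j\}\,\mu_j\ }
\end{equation}
The measure $\nu_k$ has an integer mass $m_k$. For $0\le k\le n$, all these measures are dominated by the single measure
\[
\nu^*=\sum_j\min(1,nx_j)\,\mu_j\le n\mu ,
\]
whose mass is $g(n)\in[1,n]$.

Suppose that there are finitely many cuts. On $\cX$ we may then write $\Phi^k=T_f$ with $f=\sum_j\{kx_j\}(L_{\mu_1}-L_{\mu_j})$. These functions $f$ lie in a compact subset of $C(I)$. By \eqref{eq:lip}, the family $(F\circ\Phi^k)_{k\ge0}$ is equicontinuous on $\cX$, so the covering numbers of \eqref{eq:patterns} are bounded. This is the last assertion of Theorem~\ref{th:1}.

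\section{The number of patterns}

\subsection{Rational weights}

We now replace $\nu_k$ by unit charges placed off the real axis. They must be taken from a small set that does not depend on $k$.

\begin{lemma}\label{lem:rat}
Let $1/n\le\eta\le1/10$. There is a set $Z$ of at most $Cg(n)\eta^{-3}\log n$ points of the upper half-plane with the following property. For each $0\le k\le n$ there is a function
\[
\ell_k(x)=\sum_{z\in Z}\sigma_z\log|x-z|,\qquad \sigma_z\in\{-1,0,1\},
\]
such that $|L_{\nu_k}-\ell_k|\le C\eta\log n$ on $I$.
\end{lemma}

\begin{proof}
Divide $I$ by points $-1=y_0<\dots<y_p=1$ into $p\le2g(n)/\eta$ intervals of $\nu^*$-mass at most $\eta$. Put $h=n^{-2}$. The density of $\nu_k$ is at most $Cn$, so $L_{\nu_k}(x-ih)=L_{\nu_k}(x)+O(1/n)$.

Let $\Theta$ be the distribution function of $\nu_k$, and let $\theta_j\in[0,1)$ be the largest multiple of $\eta$ not exceeding $\{\Theta(y_j)\}$. On $[y_j,y_{j+1})$, the function $\Theta$ is within $2\eta$ of $\lfloor\Theta(y_j)\rfloor+\theta_j$. The increments $\sigma_j=\lfloor\Theta(y_j)\rfloor-\lfloor\Theta(y_{j-1})\rfloor$ are $0$ or $1$, and $\Theta(y_p)$ is an integer. Integration by parts gives
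\begin{equation}\label{eq:split}
L_{\nu_k}(x)=\sum_{j=1}^p\sigma_j\log|x-y_j-ih|+\Re\sum_{j=0}^{p-1}\theta_j\int_{y_j+ih}^{y_{j+1}+ih}\frac{dz}{x-z}+O(\eta\log n).
\end{equation}

Deform each path of integration upwards into a tent with slopes $\pm1$. The tents form a Lipschitz graph $\Gamma$ of height at least $h$, and therefore
\[
\int_\Gamma\frac{|dz|}{|x-z|}\le C\log n .
\]
Divide each tent into $O(\eta^{-1}\log n)$ segments $[z,z+\Delta]$ with $|\Delta|\le\eta\Im z$. On such a segment, for $0\le\theta<1$,
\[
\theta\,\Re\int_z^{z+\Delta}\frac{dz'}{x-z'}=\log|x-z|-\log|x-z-\theta\Delta|+O\Big(\frac{|\Delta|^2}{|x-z|^2}\Big).
\]
These errors add up to at most $C\eta\int_\Gamma|dz|/|x-z|\le C\eta\log n$.

Let $Z$ consist of all the points $z+\theta\Delta$ with $\theta\in\eta\Z\cap[0,1)$, together with the points $y_j+ih$. We move the latter off $\Gamma$ by a negligible amount, so that no point is used twice. Then $|Z|\le Cp\,\eta^{-2}\log n$.
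\end{proof}

\subsection{The algebraic formula}\label{sec:alg}

Applying $T_{-\ell_k}$ to $J_N$ replaces the weight $w$ by $wP/R$, where
\[
P=\prod_{\sigma_z=-1}(x-z)(x-\bar z),\qquad R=\prod_{\sigma_z=1}(x-z)(x-\bar z).
\]
We recall how the new coefficients are computed \cite{Uva}. Let $\pi_j$ be the monic orthogonal polynomials of $w$, and let $\hat\pi_j(z)=\int\pi_j(x)w(x)\,dx/(x-z)$. Let $q_d$ be the monic orthogonal polynomial of degree $d\ge\deg R$ for the new weight.

The polynomial $Pq_d$ is $w$-orthogonal to all functions $q/R$ with $\deg q<d$. These span the same space as the polynomials of degree less than $d-\deg R$ and the fractions $1/(x-z)$ with $R(z)=0$. Hence
\begin{equation}\label{eq:uv}
Pq_d=\sum_{j=d-\deg R}^{d+\deg P}c_j\pi_j,\qquad c_{d+\deg P}=1,
\end{equation}
where
\[
\sum_jc_j\pi_j(z)=0\ \text{ if }P(z)=0,\qquad \sum_jc_j\hat\pi_j(z)=0\ \text{ if }R(z)=0 .
\]
These conditions characterize $q_d$. So they form a square linear system with a unique solution, given by Cramer's rule. Now insert \eqref{eq:uv} in the recurrence relation for $Pq_d$, and compare the coefficients of $\pi_{d+\deg P}$ and $\pi_{d+\deg P-1}$. This expresses the new $b_d$ and $a_d^2$ as polynomials in the old coefficients and in the $c_j$ belonging to $q_d$ and $q_{d+1}$.

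Suppose that all the indices that occur lie in $[N-K,N+K]$, with $N>K\ge|Z|$. Both $\pi_j(z)$ and $\hat\pi_j(z)$ obey the old recurrence. Take as parameters the old $a_j^2$ and $b_j$ in this range, and the real and imaginary parts of $\pi_j(z)$ and $\hat\pi_j(z)$ for $z\in Z$ and $j=N-K,\ N-K+1$. We have shown that \emph{the new $a_d^2$ and $b_d$ are rational functions of degree $O(K^2)$ of these $O(K)$ real parameters}. The parameters do not depend on $k$. The rational functions depend on $k$ and $d-N$, but not otherwise on $N$.

\subsection{Proof of Theorem~\ref{th:1}}

Let $F$ be continuous on $\cJ$. Choose $m_0$ and $\delta>0$ such that $F$ changes by less than $\epsilon$ whenever the entries $a_m,b_m$ with $|m|\le m_0$ change by at most $3\delta$. We may assume that $n$ is large. Apply Lemma~\ref{lem:rat} with $\eta=c\delta/\log n$, where $c$ is small, and put
\[
\Xi_k=S^{m_k}T_{-\ell_k}.
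\]
By \eqref{eq:mod1} and \eqref{eq:lip}, the entries of $\Phi^kJ$ and $\Xi_kJ$ differ by at most $\delta$, for $J\in\cX$ and $k\le n$.

Since $m_k\le g(n)$, section~\ref{sec:alg} applies with $K=O(g(n)\log^4n)$. For all large $N$, the $O(n)$ numbers
\[
a_m^2(\Xi_kJ_N),\quad b_m(\Xi_kJ_N),\qquad |m|\le m_0,\quad 0\le k<n,
\]
are the values of fixed rational functions, of degree $O(K^2)$, at one point of $\R^{O(K)}$. Compare each of them with the points of a fixed finite grid. The signs of $O(n)$ polynomials of degree $O(K^2)$ then determine all these $a_m$ and $b_m$ to within $\delta$.

By Warren's theorem, in the form that allows the sign zero \cite{War,PR}, $s$ real polynomials of degree at most $D$ in $t$ variables realize at most $(CsD)^t$ sign vectors. The large integers $N$ therefore fall into at most
\[
(CnK^2)^{CK}\le\exp\big(C'g(n)\log^5n\big)
\]
classes. Each $J\in\cX$ is a limit of $J_N$ along one class. If $J$ and $J'$ are limits along the same class, then the entries of $\Phi^kJ$ and $\Phi^kJ'$ with $|m|\le m_0$ differ by at most $3\delta$ for all $k<n$, because the maps $\Xi_k$ are continuous. So their patterns \eqref{eq:patterns} are within $\epsilon$ of each other. With Lemma~\ref{lem:cuts}, this proves Theorem~\ref{th:1}. \qed

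\section{Rough potentials}

Below the exponent $1$, it costs almost nothing to give each eigenvalue a well of its own. One can then decide how the last wells are filled.

\subsection{Prescribing a block of coefficients}

For a probability measure $\sigma$ with finitely many atoms, let $J(\sigma)$ be its finite Jacobi matrix. The map $\sigma\mapsto J(\sigma)$ is a homeomorphism from the measures with a given number of atoms onto the Jacobi matrices of that size with positive off-diagonal entries.

\begin{lemma}\label{lem:block}
Let $V$ be smooth and confining, and let $\sigma=\sum_l\tau_l\delta_{s_l}$ have $2m+1$ atoms, all in $\supp\mu$. There are functions $v_N$ supported in $I$, with
\[
\|v_N\|_\infty\le\frac{C\log N}{N},\qquad \operatorname{Lip}(v_N)\le C\log^3N,
\]
such that the block with indices $-m,\dots,m$ of the matrix $J_N$ for the potential $V+v_N$ converges to $J(\sigma)$.
\end{lemma}

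\begin{proof}
Put $d=N-m$, and let $\Theta$ be the distribution function of $\mu$. Choose $y_1,\dots,y_d\in\supp\mu$ with $\Theta(y_j)=(j-\frac12)/d$. Choose also points $s_l'\in\supp\mu$ with $d\,\Theta(s'_l)\in\Z$ and $s'_l\to s_l$. Since $\rho$ is bounded, all these points are at least $c/N$ apart. Let $A(x)=\prod_j(x-y_j)$. Uniformly on $I$,
\begin{equation}\label{eq:A}
|A(x)|=N^{O(1)}\,\dist(x,\{y_j\})\,e^{NL_\mu(x)} .
\end{equation}
Indeed, the distribution functions of $\sum\delta_{y_j}$ and $d\cdot\mu$ differ by at most $1$, so their potentials at $x+i/N$ differ by $O(\log N)$. Moving from $x+i/N$ to $x$ changes both potentials by $O(1)$, apart from the term of the nearest $y_j$.

Put $D_j=\min_l|y_j-s'_l|$ and $\delta=1/(N\log^2N)$. The spacing of the points gives
\begin{equation}\label{eq:D}
\delta\sum_jD_j^{-1}\le\frac{C}{\log N}.
\end{equation}
For the same reason, $A(x)\sim A(s'_l)$ when $|x-s'_l|\le3\delta$, and $A(x)\sim A'(y_j)(x-y_j)$ when $|x-y_j|\le2\delta$. Define a weight by
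\[
w(x)=\begin{cases}
\big(\delta^2D_jA'(y_j)^2\big)^{-1} & \text{if } |x-y_j|\le\delta,\\
\tau_l\,\big(2\delta A(s'_l)^2\big)^{-1} & \text{if } |x-s'_l|\le\delta,\\
N^{-C_0}e^{-NV(x)} & \text{at distance at least $2\delta$ from all these points,}
\end{cases}
\]
and interpolate $\log w$ linearly in between. By \eqref{eq:A}, the values in the first two lines are $N^{O(1)}e^{-NV}$. Take $C_0$ so large that they exceed the third expression by a factor $N$, and that $N^{-C_0}\int_IA^2e^{-NV}\to0$. Then $w=N^{-C_0}e^{-N(V+v_N)}$, with $v_N$ of the required size.

Let $W$ be the $2\delta$-neighbourhood of the points $s'_l$. The measure $A^2w\,dx$ gives mass $O(\delta\sum D_j^{-1})\to0$ to the $2\delta$-neighbourhood of the $y_j$. It gives mass $O(1/\log N)$ to the interpolation zones in $W$. So it concentrates on $W$, and converges weakly to $\sigma$.

Polynomials $p$ of degree less than $d$ behave in the opposite way. For $|t|\le\delta$, Lagrange interpolation at the nodes $y_j+t$ gives
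\[
p(x)=A(x-t)\sum_j\frac{p(y_j+t)}{A'(y_j)(x-t-y_j)} .
\]
For $|x-s'_l|\le2\delta$, the Cauchy--Schwarz inequality yields
\[
\frac{|p(x)|^2}{A(s'_l)^2}\le C\Big(\sum_jD_j^{-1}\Big)\sum_j\frac{|p(y_j+t)|^2}{D_jA'(y_j)^2}.
\]
Averaging over $t$ and using \eqref{eq:D}, we get
\[
\int_W|p|^2w\le\frac{C}{\log N}\int_I|p|^2w .
\]

Let $q_0,\dots,q_{2m}$ be the orthonormal polynomials of $\sigma$. In $L^2(w)$, the polynomials $Aq_l$ are thus asymptotically orthonormal, and their projections on the polynomials of degree less than $d$ tend to zero. By the Gram--Schmidt procedure, $p_{d+l}-Aq_l\to0$ in $L^2(w)$. Hence $\int xp_{d+l}p_{d+l'}w\to\int xq_lq_{l'}\,d\sigma$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:2}}

For each $m$, let $\mathcal U$ run over a countable base of open sets of probability measures with $2m+1$ atoms. Let $\mathcal A$ be the set of $v\in X_r$ for which some $\sigma\in\mathcal U$ is carried by $\supp\mu$. It is open by (a). Let $\mathcal B$ be the set of $v$ for which, for some $N\ge N_0$, the block with indices $N-m,\dots,N+m$ of the Jacobi matrix of $e^{-NV}$ on $\R$ lies in $J(\mathcal U)$. It is open as well.

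The functions $v_N$ of Lemma~\ref{lem:block} belong to $X_r$, and their norm is $O(N^{r-1}\log^3N)$. Since $C^\infty_c$ is dense, that lemma and (b) show that $\mathcal A\subset\overline{\mathcal B}$. So $\mathcal B\cup(X_r\setminus\overline{\mathcal A})$ is open and dense. Take $v$ in the intersection of these sets over all $m$, $\mathcal U$ and $N_0$. Then every $J(\sigma)$ of odd size with spectrum in $\supp\mu$ is the central block of an element of $\cX$.

It follows that $\cX$ contains every direct sum of finite Jacobi matrices with spectra in $\supp\mu$. To see this, it suffices to approximate a finite sum $J(\sigma_1)\oplus\dots\oplus J(\sigma_q)$ of odd size. As $\supp\mu$ has no isolated point, we may assume that the $\sigma_j$ have disjoint supports. Let $A_j$ be the monic polynomial whose zeros are the atoms of $\sigma_1,\dots,\sigma_{j-1}$. Consider the measure $\sum_jt^jA_j^{-2}\sigma_j$. As $t\to0$, the orthonormal polynomials of the $\sigma_j$, multiplied by $t^{-j/2}A_j$, become orthonormal for it. So its Jacobi matrix tends to the direct sum.

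In particular $\cX$ contains all diagonal matrices with entries in $\supp\mu$. On them $T_f$ is the identity, and $\Phi$ is the shift. So every finite sequence in $\supp\mu$ is a pattern of $(\beta_N)$. Since $\supp\mu$ is infinite, so is the entropy.

Next fix $s\ne s'$ in $\supp\mu$, and consider direct sums of $2\times2$ blocks with spectrum $\{s,s'\}$, placed at the sites $\{2j-1,2j\}$. The map $T_f$ acts on each block separately, and bijectively. So the numbers $a_0(\Phi^{2j}J)$ can be prescribed independently in $[0,|s-s'|/2]$. Hence $(\alpha_N)$ also has infinite entropy. \qed

\section{A smooth potential with infinitely many cuts}

We shall make very narrow cuts accumulate at a point. Each of them has a tiny filling fraction, but can still change the coefficients by a fixed amount.

\subsection{Finitely many cuts}

We recall some classical facts from finite gap theory \cite[Chapters 8, 9 and 13]{Tes}. Let $\Sigma$ be a finite union of disjoint compact intervals, and let $R$ be the monic polynomial vanishing at their endpoints. The Jacobi matrices with spectrum $\Sigma$, and with $\Re G_{mm}=0$ almost everywhere on $\Sigma$ for all $m$, form a torus $\cT(\Sigma)$. This torus is invariant under $S$. The Toda flows $T_f$, with $f$ polynomial, act transitively on it. For any choice of one point $\lambda_i$ in each closed gap, it contains a matrix with
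\begin{equation}\label{eq:dir}
G_{00}(z)=-\frac{\prod_i(z-\lambda_i)}{\sqrt{R(z)}} .
\end{equation}

Let $B_0=(-\frac12,-\frac14)$ and $B_j=(d_j,\,d_j+d_j^{\,j+1})$ for $j\ge1$, where $0<d_1\le1/10$ and $0<d_{j+1}\le d_j/10$. Let $\rho_j$ be a smooth probability density, positive exactly on $B_j$, obtained by rescaling a fixed bump function. Put
\[
\Sigma_j=\overline{B_0}\cup\dots\cup\overline{B_j},\qquad h_j=L_{\rho_0}-L_{\rho_j},\qquad \mu^{(j)}=\rho_0+\sum_{i=1}^jx_i(\rho_i-\rho_0).
\]
Here the $x_i>0$ have sum less than $1/2$, and $1,x_1,x_2,\dots$ are rationally independent. Let $\zeta_j\ge0$ be smooth, equal to $x^2$ for large $|x|$, flat at $0$, and with zero set $\Sigma_j\cup\{0\}$. The potential $V_j=2L_{\mu^{(j)}}+2\zeta_j$ is smooth and confining, and its equilibrium measure is $\mu^{(j)}$.

\begin{lemma}\label{lem:torus}
The limit set $\cX_j$ of the potential $V_j$ is $\cT(\Sigma_j)$.
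\end{lemma}

\begin{proof}
We first rule out spectrum at $0$. Let $p$ have degree $N+m$, with $m$ fixed. The function $\phi=\log|p|-(N+m)L_{\mu^{(j)}}$ is subharmonic off $\Sigma_j$, infinity included. For $x$ near $0$, let $\omega$ be the density of the harmonic measure of $\Sigma_j$ seen from $x$. It has at worst inverse square root singularities, so Jensen's inequality gives
\[
2\phi(x)\le\int2\phi\,\omega\le\log\int_{\Sigma_j}e^{2\phi}+\int\omega\log\omega\le\log\int_{\Sigma_j}e^{2\phi}+C .
\]
Thus $\varphi_{N+m}^2\le Ce^{-2N\zeta_j}$ near $0$, and the integral of this bound there tends to zero. With \eqref{eq:refl2}, we conclude that $\cX_j\subset\cT(\Sigma_j)$.

By Lemma~\ref{lem:int}, $\Phi^k=T_f$ on $\cX_j$ with $f=\sum_i\{kx_i\}h_i$. By Kronecker's theorem, $\cX_j$ is then invariant under $T_f$ for every real combination $f$ of $h_1,\dots,h_j$. Any polynomial coincides on $\Sigma_j$, up to a constant, with the potential of a signed measure $\nu$ on $\Sigma_j$ of mass zero, with at worst inverse square root singularities. By Lemma~\ref{lem:int}, $\nu$ may be replaced by $\sum_i\nu(B_i)\rho_i$, whose potential is such a combination. So $\cX_j$ is invariant under all Toda flows, and is the whole torus.
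\end{proof}

Fix $1\le l\le j$. In \eqref{eq:dir}, put each $\lambda_i$ at the end of its gap that is farther from $B_l$. The spectral measure of $\delta_0$ then gives to $\overline{B_l}$ a mass of at least
\begin{equation}\label{eq:tall}
\prod_{i\ne l}\Big(1+\frac{|B_i|}{\dist(B_i,B_l)}\Big)^{-1/2}\ge c_0>0 .
\end{equation}
The constant $c_0$ does not depend on $j$ or $l$, because $\dist(B_i,B_l)\ge d_i/2$ for $i\ge1$.

\subsection{The construction}

We pass from $\zeta_j$ to $\zeta_{j+1}$ by multiplying by a smooth cutoff. It vanishes exactly on $\overline{B_{j+1}}$, equals $1$ at distance at least $d_{j+1}/4$ from it, and has $q$-th derivative $O(d_{j+1}^{-q})$. Since $\zeta_j$ is flat at $0$, the change tends to zero in $C^\infty$ as $d_{j+1}\to0$. So $V_{j+1}-V_j$ is as small as we like, if first $d_{j+1}$ and then $x_{j+1}$ are small enough.

At stage $j$ we make two choices. By Lemma~\ref{lem:torus}, we choose a finite set of integers $N\ge j$ whose matrices $J_N$ come within $1/j$ of every point of $\cT(\Sigma_j)$. By Kronecker's theorem, we choose $k_j$ such that the vectors $k(x_1,\dots,x_j)$, $0\le k\le k_j$, come within $(j\sum_{i\le j}\|h_i\|_\infty)^{-1}$ of every point of $\R^j/\Z^j$.

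We take all later perturbations so small that:
\begin{itemize}
\item the $V_j$ converge in $C^\infty$ to a confining potential $V$;
\item the finitely many matrices $J_N$ chosen at stage $j$ move by at most $1/j$ when $V_j$ is replaced by $V$;
\item $k_j\sum_{i>j}x_i\|h_i\|_\infty\le1/j$.
\end{itemize}
The potential $V$ has the cuts $B_0,B_1,\dots$, and $E=\{0\}\cup\bigcup_j\Sigma_j$. Its limit set $\cX$ has two properties.
\begin{itemize}
\item[(i)] It contains every limit point of a sequence whose $j$-th term lies in $\cT(\Sigma_j)$.
\item[(ii)] For each $l\ge1$ and $t\in\R$, the map $T_{th_l}$ is a uniform limit on $\cX$ of maps $\Phi^k$, $k\ge0$.
\end{itemize}
Property (i) is built into the construction. For (ii), Lemma~\ref{lem:int} gives $\Phi^k=T_f$ on $\cX$ with $f=\sum_ikx_ih_i$, and allows us to change the first $j$ coefficients by integers. For a suitable $k\le k_j$ this brings $f$ within $2/j$ of $th_l$. Now use \eqref{eq:lip}.

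\subsection{Proof of Theorem~\ref{th:3}}

Put $f_l=h_l/\log(1/|B_l|)$. Then $f_l=1+O(1/l)$ on $\overline{B_l}$, and $f_l=O(1/l)$ on the rest of $E$. In particular the $f_l$ are uniformly bounded and tend to zero at each point of $E$. For fixed $J\in\cX$ and $t\in\R$ we have $f_l(J)\to0$ strongly, and therefore $T_{tf_l}J\to J$.

Suppose that $\cN_\alpha(n,\epsilon)$ is bounded in $n$ for every $\epsilon$. The functions $a_0^2\circ\Phi^k$ on $\cX$, for $k<n$, are determined to within $\epsilon$ by the $k$-th coordinates of the centers of $\cN_\alpha(n,\epsilon)$ balls. So the family $(a_0^2\circ\Phi^k)_{k\ge0}$ is totally bounded in $C(\cX)$. By (ii), its compact closure contains the functions $a_0^2\circ T_{tf_l}$. Pointwise convergence within a compact set is uniform, and hence
\begin{equation}\label{eq:unif}
\sup_{J\in\cX}|a_0(T_{tf_l}J)-a_0(J)|\to0\qquad\text{as }l\to\infty,\ \text{for each }t .
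\end{equation}

By (i) and \eqref{eq:tall}, for each $l$ there is a matrix $J^{(l)}$, all of whose shifts lie in $\cX$, such that the spectral measure of $\delta_0$ gives mass at least $c_0$ to $\overline{B_l}$. Along a subsequence, $J^{(l)}\to J^\infty\in\cX$, and $f_l(J^{(l)})$ converges weakly to an operator $Q$. We have $0\le Q\le1$ and $Q_{00}\ge c_0$.

Since $xf_l(x)\to0$ uniformly on $E$, we get $J^\infty Q=0$. All off-diagonal entries of $J^\infty$ are positive by \eqref{eq:refl2}, so its kernel has dimension at most two. Thus $\sum_mQ_{mm}\le2$, and there is an $m$ with $Q_{mm}\ne Q_{m-1,m-1}$. By \eqref{eq:toda},
\[
\frac{d}{dt}\Big|_{t=0}a_m(T_{tf_l}J^{(l)})\longrightarrow a_m(J^\infty)\,(Q_{mm}-Q_{m-1,m-1})\ne0 .
\]
The second derivative in $t$ is bounded uniformly in $l$. For a small fixed $t$, this contradicts \eqref{eq:unif} at the points $S^mJ^{(l)}$. So $\cN_\alpha(n,\epsilon)$, which is nondecreasing in $n$, tends to infinity for some $\epsilon$. \qed

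\section{Conclusions}

For polynomial potentials, quasi-periodicity and the absence of chaos come together. In general they are different properties. The first can fail for a $C^\infty$ potential. The second holds for every confining potential of class $C^r$ with $r>1$, and fails generically for $r<1$. What survives of the theta function description is the reduction formula \eqref{eq:mod1}, which holds for any number of cuts.

We have not settled the case of Lipschitz or $C^1$ potentials. We do not know whether the exponent $1/r$ in the bound on $\log\cN_u$ is optimal. Finally, topological entropy counts patterns however rarely they occur, and Theorem~\ref{th:2} says nothing about their frequencies.

\appendix
\section{The filling fractions}

Here we prove Lemma~\ref{lem:cuts}. We use equilibrium measures on $I$ of arbitrary positive mass. They are defined as before: $V/2-L_\mu$ attains its minimum over $I$ at every point of $\supp\mu$.

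\medskip\noindent\emph{A comparison principle.}
Suppose that $(V-\tilde V)/2=L_\sigma+\mathrm{const}$ on $I$, where $\sigma$ is a positive measure on $I$ with continuous potential. Let $\mu$ and $\tilde\mu$ be equilibrium measures of $V$ and $\tilde V$ with $\mu(I)=\tilde\mu(I)+\sigma(I)$. Then $\mu\ge\tilde\mu$.

Indeed, let $\zeta,\tilde\zeta\ge0$ be the two effective potentials, normalized to vanish on the supports. For a suitable constant, $\phi=L_\mu-L_{\tilde\mu+\sigma}+\mathrm{const}$ equals $\tilde\zeta-\zeta$ on $I$. It is nonnegative on $\supp\mu$ and superharmonic on the rest of the Riemann sphere, so it is nonnegative everywhere. On $\supp\tilde\mu$ it equals $-\zeta$, so it vanishes there. The theorem of de la Vall\'ee Poussin \cite[Theorem IV.4.5]{ST} then says that $\mu\ge\tilde\mu+\sigma$ on the set $\{\phi=0\}$.

\medskip\noindent\emph{Polynomial approximation.}
Let $\lambda$ be the arcsine law on $I$, whose potential is constant on $I$. The Chebyshev polynomials $C_k$ satisfy $L_{C_k\lambda}=-C_k/k$ on $I$ for $k\ge1$. So a polynomial $q=\sum_{k\le D}c_kC_k$ equals $L_\sigma+\mathrm{const}$, with $\sigma=-(\sum kc_kC_k)\lambda$. Bernstein's inequality for the conjugate derivative gives $|\sigma|\le D\|q\|_\infty\lambda$.

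By Jackson's theorem there are polynomials $V_D$ of degree at most $D$ with $\|V-V_D\|_\infty\le CD^{-r}$ on $I$. Summing over the differences $V_{2^{j+1}D}-V_{2^jD}$, we obtain
\[
(V-V_D)/2=L_\sigma+\mathrm{const},\qquad \sigma(I)=0,\qquad|\sigma|\le\epsilon_D\lambda,\qquad\epsilon_D=CD^{1-r}.
\]
Apply the comparison principle to the positive measure $\sigma+\epsilon_D\lambda$. For large $D$ it gives $\mu\ge\tilde\mu$, where $\tilde\mu$ is the equilibrium measure of $V_D$ of mass $1-\epsilon_D$.

The density of $\tilde\mu$ has the form $\sqrt{q_+(x)/(1-x^2)}$, where $q_+$ is the positive part of a polynomial of degree at most $2D$ \cite{DKM}. So $\tilde\mu$ is carried by at most $2D+1$ open intervals on which its density is continuous and positive. Each of them lies in a cut of $\mu$. Therefore
\[
x_1+\dots+x_{2D+1}\ge1-\epsilon_D .
\]
It follows that $\sum_jx_j=1$ and $g(n)\le2D+1+n\epsilon_D$. Taking $D$ of order $n^{1/r}$ gives $g(n)\le Cn^{1/r}$.

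\medskip\noindent\emph{The density.}
In the same way, $V/2=L_\sigma+\mathrm{const}$ with $\sigma(I)=0$ and $|\sigma|\le C\lambda$. Compare the zero potential with $V$, using the positive measure $C\lambda-\sigma$. This gives $\mu\le(1+C)\lambda$. As $\supp\mu$ avoids $\pm1$, the density $\rho$ is bounded. On a cut, $H\rho=V'/2$ is H\"older continuous, so $\rho$ is locally H\"older there by Privalov's theorem. It is positive by the definition of a cut. \qed

\begin{thebibliography}{99}

\bibitem{Jur} J. Jurkiewicz, \emph{Chaotic behaviour in one-matrix models}, Phys. Lett. B 261 (1991) 260.

\bibitem{Sen} D. S\'en\'echal, \emph{Chaos in the Hermitian one-matrix model}, Int. J. Mod. Phys. A 7 (1992) 1491.

\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin, S. Venakides and X. Zhou, \emph{Uniform asymptotics for polynomials orthogonal with respect to varying exponential weights and applications to universality questions in random matrix theory}, Comm. Pure Appl. Math. 52 (1999) 1335.

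\bibitem{BDE} G. Bonnet, F. David and B. Eynard, \emph{Breakdown of universality in multi-cut matrix models}, J. Phys. A 33 (2000) 6739, cond-mat/0003324.

\bibitem{MM} K. T.-R. McLaughlin and P. D. Miller, \emph{The $\bar\partial$ steepest descent method for orthogonal polynomials on the real line with varying weights}, Int. Math. Res. Not. (2008) rnn075.

\bibitem{Shc} M. Shcherbina, \emph{Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime}, arXiv:1205.7062.

\bibitem{BG} G. Borot and A. Guionnet, \emph{Asymptotic expansion of beta matrix models in the multi-cut regime}, arXiv:1303.1045.

\bibitem{BLS} F. Bekerman, T. Lebl\'e and S. Serfaty, \emph{CLT for fluctuations of $\beta$-ensembles with general potential}, arXiv:1706.09663.

\bibitem{Pas} L. Pastur, \emph{From random matrices to quasi-periodic Jacobi matrices via orthogonal polynomials}, J. Approx. Theory 139 (2006) 269.

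\bibitem{BD} J. Breuer and M. Duits, \emph{Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients}, arXiv:1309.6224.

\bibitem{Rem} C. Remling, \emph{The absolutely continuous spectrum of Jacobi matrices}, Ann. of Math. 174 (2011) 125.

\bibitem{Joh} K. Johansson, \emph{On fluctuations of eigenvalues of random Hermitian matrices}, Duke Math. J. 91 (1998) 151.

\bibitem{DLT} P. Deift, L. C. Li and C. Tomei, \emph{Toda flows with infinitely many variables}, J. Funct. Anal. 64 (1985) 358.

\bibitem{Uva} V. B. Uvarov, \emph{The connection between systems of polynomials orthogonal with respect to different distribution functions}, USSR Comput. Math. Math. Phys. 9 (1969) 25.

\bibitem{War} H. E. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968) 167.

\bibitem{PR} R. Pollack and M.-F. Roy, \emph{On the number of cells defined by a set of polynomials}, C. R. Acad. Sci. Paris 316 (1993) 573.

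\bibitem{VY} A. Volberg and P. Yuditskii, \emph{Kotani--Last problem and Hardy spaces on surfaces of Widom type}, Invent. Math. 197 (2014) 683.

\bibitem{Avi} A. Avila, \emph{On the Kotani--Last and Schr\"odinger conjectures}, J. Amer. Math. Soc. 28 (2015) 579.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.

\bibitem{Tes} G. Teschl, \emph{Jacobi Operators and Completely Integrable Nonlinear Lattices}, Amer. Math. Soc., 2000.

\bibitem{DKM} P. Deift, T. Kriecherbauer and K. T.-R. McLaughlin, \emph{New results on the equilibrium measure for logarithmic potentials in the presence of an external field}, J. Approx. Theory 95 (1998) 388.

\end{thebibliography}

\end{document}
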